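\documentclass{siamart220329}

\usepackage{amsfonts,amsmath,amssymb}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newcommand{\co}{{\rm co}}
\newcommand{\conv}{{\rm conv}}
\newcommand{\err}{{\rm err}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{{\rm e}}

\title{Entropy numbers and low-dimensional faces of convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that metric entropy can replace the number of constraints in Dubins' theorem. Let $K$ be a compact subset of a Banach space, and let $P$ be any weak$^*$ compact convex set of functionals of norm at most one. Then every element of $P$ agrees on $K$, up to $22\,\varepsilon_n(\co(K))$, with an element of a face of $P$ of dimension less than $n$. In finite dimensions, one convex program with a random linear objective finds such an element. Consequences include dimension-free versions of the Shapley--Folkman and Barvinok--Pataki theorems. In the latter, rank $r$ achieves the entropy number of index $r(r+3)/2$. A companion theorem treats a single target function and gives twice the entropy exponent for bilinear dictionaries. We also show that no greedy rule can remove the geometric factors from Li's estimate for the Chebyshev greedy algorithm.
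\end{abstract}

\begin{keywords}
Entropy numbers, faces of convex sets, rank reduction, Shapley--Folkman theorem, Chebyshev greedy algorithm.
\end{keywords}

\begin{MSCcodes}
41A46, 41A65, 52A23, 90C22
\end{MSCcodes}

\section{Introduction}
Model reduction repeatedly asks for a simple substitute for a complicated object. An integral is replaced by a few sensors, a function by a few dictionary elements, a covariance by a matrix of small rank, or a relaxed design by an almost binary one. The substitute must satisfy the convex constraints of the original and reproduce its action on a compact family $K$ in a Banach space $X$.

Recent work measures the difficulty of such tasks by the entropy numbers $\varepsilon_n(\co(K))$ of the closed symmetric convex hull of $K$. Building on \cite{LiSiegel}, Li \cite{Li} used these numbers to analyze the Empirical Interpolation Method (EIM), which selects functionals, and the Chebyshev Greedy Algorithm (CGA), which selects elements of $K$. If the modulus of smoothness of $X$ satisfies $\rho_X(t)\leq C_Xt^s$ with $1<s\leq2$, the bound for the CGA is
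\begin{equation}\label{LiCGA}
\|f-f_n\|\leq C(X)\,n^{\frac1s-\frac12}\delta_{X,n}\,\varepsilon_n(\co(K)),\quad f\in\co(K),
\end{equation}
where $\delta_{X,n}$ is the supremum of the Banach--Mazur distances from $n$-dimensional subspaces of $X$ to $\ell_2^n$. Li and Zhang \cite{LiZhang} reduced the loss to a logarithm in $L_p$ with $2<p<\infty$, and a stabilized EIM is analyzed in \cite{LiWangZhang}. All of these results count selected elements. They give no additional gain from matrix structure and do not preserve general convex constraints.

The four kinds of simplicity above have a common description: the substitute lies on a low-dimensional face of the convex set $P$ of admissible objects. Write $\dim_P(v)$ for the dimension of the smallest face of $P$ containing $v$. Dubins' theorem \cite{Dubins} says that $n$ linear measurements of $u\in P$ can be matched by some $v\in P$ with $\dim_P(v)\leq n$. It underlies the theorems of Carath\'eodory, Shapley--Folkman \cite{Starr} and Barvinok--Pataki \cite{Barvinok,Pataki}, as well as representer theorems \cite{Boyer}. For a set $P$ of functionals of norm at most one, it gives an error on $K$ of essentially twice the Kolmogorov width $d_n(K)$. This width can be much larger than $\varepsilon_n(\co(K))$. The ratio is at most $Cn$ in general \cite{LiSiegel}, and is of order $n^{1/2}$ for ReLU dictionaries in $L_2$ \cite{SiegelXu}.

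Our main result removes this loss for every convex set. For any Banach space $X$, any weak$^*$ compact convex $P\subset B_{X'}$ and any $u\in P$, there is $v\in P$ with
\begin{equation}\label{main}
\dim_P(v)<n,\qquad\sup_{f\in K}|u(f)-v(f)|\leq22\,\varepsilon_n(\co(K)).
\end{equation}
No decay or regularity of the entropy numbers is assumed. The proof analyzes a simple algorithm, which maximizes a random linear function over all sufficiently accurate substitutes. For positive semidefinite matrices of trace one, \eqref{main} gives the error $22\,\varepsilon_{r(r+3)/2}(\co(K))$ at rank $r$, whatever the size of the matrices.

The second result concerns a single target function. If $P\subset\co(K)$ is closed and convex and $X$ is uniformly smooth, then each $f\in P$ has an approximant $f_n\in P$ with
\begin{equation}\label{second}
\dim_P(f_n)<n,\qquad\|f-f_n\|\leq C(X)\,\varepsilon_n(\co(K)).
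\end{equation}
In an arbitrary Banach space we lose at most a factor $\log(n+1)$, and nothing for polynomial rates. For dictionaries that depend bilinearly on two Hilbert space parameters, entropy decay $n^{-\alpha}$ therefore implies the $r$-term rate $r^{-2\alpha}$. We complement \eqref{second} by showing that, for each $1<s<2$, the order in \eqref{LiCGA} is attained in a suitable space by every greedy rule. This addresses the sharpness questions in \cite{Li} and \cite[Remark 3.2]{LiZhang}.

The closest earlier results concern particular convex sets. For the simplex, these include approximate Carath\'eodory theorems \cite{Pisier,Ivanov} and Novak's bound for quadrature by widths \cite{Novak}. Approximate Shapley--Folkman and rank reduction theorems based on sampling appear in \cite{Kerdreux,SoYeZhang}. For the cube, partial coloring by volume arguments goes back to Gluskin \cite{Gluskin}. The use of a random convex program for this purpose is due to Rothvoss \cite{Rothvoss} and to Eldan and Singh \cite{EldanSingh}. Coloring methods reduce the dimension by a constant factor at a time and lead to a sum over scales, as in \cite{ReisRothvoss}. The estimate \eqref{main} applies to arbitrary convex sets and reaches dimension $n$ in one step.

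Section~\ref{secFaces} introduces faces and the algorithm. Section~\ref{secMain} proves \eqref{main} and gives examples. Section~\ref{secTarget} contains \eqref{second} and the comparison with greedy algorithms.

\section{Faces and Random Selection}\label{secFaces}
Spaces are real unless stated otherwise, $B_X$ is the closed unit ball of $X$, and $|\cdot|$ denotes volume when applied to sets. The number $\varepsilon_n(A)$ is the infimum of the radii for which $2^n$ balls cover $A$. The letters $C,c,C_0$ denote positive absolute constants. Compact convex sets are nonempty and lie in Hausdorff locally convex spaces.

\subsection{Dimension of a Face}
For a convex set $P$ and $u\in P$, put
\[
V_P(u):=\{w:u\pm tw\in P\text{ for some }t>0\},\qquad\dim_P(u):=\dim V_P(u).
\]
The set $V_P(u)$ is a linear space, and $(u+V_P(u))\cap P$ is the smallest face containing $u$. If $G$ is a face of $P$, then $V_G=V_P$ on $G$. If $P$ is compact and $\dim_P(u)<n$, then $u$ is a convex combination of at most $n$ extreme points.

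On the simplex of probability vectors, $\dim_P(u)+1$ is the number of nonzero entries of $u$. On a product of convex sets, face dimensions add. On the set $\mathcal S_d$ of positive semidefinite $d\times d$ matrices of trace one, a matrix of rank $k$ has face dimension $k(k+1)/2-1$. Hence
\begin{equation}\label{rank}
\dim_{\mathcal S_d}(Z)<n_r:=\frac{r(r+3)}2\quad\Longleftrightarrow\quad{\rm rank}\,Z\leq r.
\end{equation}
The next lemma is the classical argument behind Dubins' theorem.

\begin{lemma}\label{lift}
Let $P$ be a compact convex set.

(1) If $T$ is a continuous affine map from $P$ into a Banach space and $x\in T(P)$, then some $v\in P$ satisfies $Tv=x$ and $\dim_P(v)\leq\dim_{T(P)}(x)$.

(2) If $P'\subset P$ is defined by $k$ affine equations, then $\dim_P(v)\leq\dim_{P'}(v)+k$ for $v\in P'$.
\end{lemma}
\begin{proof}
For (1), let $v$ be an extreme point of $T^{-1}(x)$. The linear part of $T$ maps $V_P(v)$ injectively into $V_{T(P)}(x)$. For (2), $V_{P'}(v)$ has codimension at most $k$ in $V_P(v)$.
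\end{proof}

\subsection{Random Face Selection}
We say that a compact convex set $P$ \emph{acts on} $X$ if there is a pairing $\langle f,u\rangle$, linear in $f\in X$ and continuous and affine in $u\in P$, with $|\langle f,u\rangle|\leq\|f\|$. A weak$^*$ compact convex subset of $B_{X'}$ acts on $X$. Every $P$ acts on the space $\mathcal A(P)$ of its continuous affine functions with the maximum norm. We write
\[
\err_K(u,v):=\sup_{f\in K}|\langle f,u\rangle-\langle f,v\rangle|.
\]

\begin{algorithm}
\caption{Random Face Selection}\label{RFS}
Input: a finite-dimensional $P$ acting on $X$, a point $u\in P$, a finite set $K\subset X$, and a tolerance $\delta>0$;

Initialization: replace $P$ by its smallest face containing $u$, and identify $V_P(u)$ with $\R^D$ (if $D=0$, return $u$);

$\qquad$Step 1: draw $y\in\R^D$ with density proportional to $\e^{-h(y)}$, where
\[
h(y):=\max_{v\in P}\,y\cdot(v-u);
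\]
$\qquad$Step 2: maximize $y\cdot(v-u)$ over $v\in P$ subject to $\err_K(u,v)\leq\delta$;

Output: the almost surely unique maximizer $u_\delta$.
\end{algorithm}

Step 1 is explicit in the main examples. The affine function $z(v)=\tau-y\cdot(v-u)$ is nonnegative on $P$ exactly when $\tau\geq h(y)$. Integration in $\tau$ shows that we may instead draw a nonnegative affine function $z$ with density proportional to $\e^{-z(u)}$ and minimize it. On the simplex, this means minimizing $\sum_i\xi_iv_i/u_i$ with independent standard exponential variables $\xi_i$. This is a randomized step of reweighted $\ell_1$ minimization \cite{CWB}. On $\mathcal S_d$ with invertible $u$, one minimizes $\tr(u^{-1/2}GG^\top u^{-1/2}v)$, where $G$ is a $d\times(d+1)$ standard Gaussian matrix. On a product, the objectives for the factors are independent.

\section{Approximation of Functionals}\label{secMain}
We analyze Algorithm~\ref{RFS} through the polar of its feasible set. The volume of this polar grows as the tolerance decreases. Entropy limits the growth, whereas faces of dimension $m$ force growth of order $\delta^{-m}$.

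\subsection{Two Volume Estimates}
In this subsection, $P\subset\R^D$ is compact and convex with $0$ in its interior, $h$ is its support function, and $L=\{h\leq1\}$ is its polar. Let $Q\subset\R^D$ be a polytope containing $0$. For $\delta>0$, put
\[
P_\delta:=\{v\in P:q\cdot v\leq\delta\text{ for all }q\in Q\}.
\]
Its support function is denoted by $h_\delta$, and its polar is
\[
L_\delta:=\{h_\delta\leq1\}=\conv(L\cup\delta^{-1}Q).
\]
Bounds for the volume of such a convex hull by a covering number are familiar from Milman's work \cite{Milman}. We need one with no factor depending on the dimension or the diameter.

\begin{lemma}\label{volume}
If $Q\subset\bigcup_{j=1}^N(q_j+\varepsilon L)$ and $\tau>\varepsilon$, then
\[
|L_\tau|\leq\frac{N}{1-\varepsilon/\tau}\,|L|.
\]
\end{lemma}
\begin{proof}
Let $\phi_t(y)=\min_{q\in Q}h(y-tq)$. Every $y$ can be written as $y=z+t_0q$ with $q\in Q$, $t_0\geq0$ and $h(z)+\tau t_0\leq h_\tau(y)$. For $t\geq t_0$ we have $t_0Q\subset tQ$, and so $\phi_t(y)\leq h(z)$. Consequently,
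\[
\e^{-h_\tau(y)}\leq\tau\int_{t_0}^\infty\e^{-\tau t-h(z)}\,dt\leq\tau\int_0^\infty\e^{-\tau t-\phi_t(y)}\,dt.
\]
If $q\in q_j+\varepsilon L$, then $h(y-tq_j)\leq h(y-tq)+t\varepsilon$. Thus
\[
\e^{-\phi_t(y)}\leq\e^{t\varepsilon}\sum_{j=1}^N\e^{-h(y-tq_j)}.
\]
Integrate in $y$ and then in $t$, using $\int\e^{-h}=D!\,|L|$ and $\int\e^{-h_\tau}=D!\,|L_\tau|$.
\end{proof}

Fix $\delta$. Let $Y$ be the set of $y$ for which $y\cdot v$ has a unique maximizer $v(y)$ on $P_\delta$. This is the set on which $h_\delta$ is differentiable. It is Borel, its complement $Y^c$ is null, and $v(\cdot)$ is continuous on it \cite[Section 25]{Rockafellar}. For $m\geq1$, define
\[
A_m:=\{y\in Y:\dim_P(v(y))\geq m\}.
\]
This set is invariant under positive scaling. It is Borel because $\{v\in P:\dim_P(v)\geq m\}$ is a countable union of compact sets.

\begin{lemma}\label{dilation}
For every $a\geq1$, we have $a^m|A_m\cap L_\delta|\leq|L_{\delta/a}|$.
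\end{lemma}
\begin{proof}
For a set $I$ of vertices of $Q$, let $Y_I$ consist of those $y\in Y$ for which $I$ is exactly the set of vertices $q$ with $q\cdot v(y)=\delta$. These Borel sets partition $Y$. Fix $I$, and let $E$ be its linear span and $\mathcal C$ the convex cone it generates. We shall prove, for each coset $H$ of $E$, that
\begin{equation}\label{coset}
a^m\,|H\cap Y_I\cap A_m\cap L_\delta|_E\leq|H\cap(Y_I\cup Y^c)\cap L_{\delta/a}|_E.
\end{equation}
Here $|\cdot|_E$ is volume in dimension $\dim E$, and volume in dimension zero is counting measure. Fubini's theorem and summation over $I$ then give the lemma.

Suppose the set on the left contains a point $y_0$. Put $v=v(y_0)$ and $V=V_P(v)$, so that $\dim V\geq m$. For $y\in H\cap Y_I$, the vector $v(y)-v$ is orthogonal to $E$. Hence
\[
y_0\cdot(v(y)-v)=y\cdot(v(y)-v)\geq0,
\]
and uniqueness gives $v(y)=v$. Moreover, $V\cap E^\perp=\{0\}$. Indeed, a nonzero $w$ in this space would satisfy $v\pm tw\in P_\delta$ for small $t$, although $v$ is an extreme point of $P_\delta$. The orthogonal projection $\pi$ onto $V$ therefore maps $E$ onto $V$.

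Let $\mathcal N=\{z:z\cdot v=h(z)\}$ be the normal cone of $P$ at $v$. It is orthogonal to $V$. Since $0$ is an interior point of $P_\delta$, the normal cone of $P_\delta$ at $v$ is $\mathcal N+\mathcal C$ \cite[Corollary 23.8.1]{Rockafellar}. For $b\geq1$, consider the convex subset of $H$
\[
W_b:=\{z+bg:\ z\in\mathcal N\cap H,\ g\in\mathcal C,\ (z+g)\cdot v\leq1\}.
\]
The set on the left of \eqref{coset} is contained in $W_1$.

The set on the right contains $W_a$. To see this, note that $v$ maximizes $z+ag$ on $P_\delta$, so that $z+ag\in Y_I\cup Y^c$. Also, every $v'\in P_{\delta/a}$ satisfies $z\cdot v'\leq z\cdot v$ and $ag\cdot v'\leq g\cdot v$. Thus $h_{\delta/a}(z+ag)\leq1$.

It remains to compare the volumes of $W_1$ and $W_a$. For $\xi\in\pi(W_1)$, choose $g_\xi\in\mathcal C$ minimizing $g\cdot v$ subject to $\pi g=\xi$. The minimum exists because $q\cdot v=\delta>0$ for $q\in I$. Let $z+g\in W_1$ with $\pi(z+g)=\pi g=\xi$. The vector $g'=(g+(a-1)g_\xi)/a$ belongs to $\mathcal C$ and satisfies $g'\cdot v\leq g\cdot v$. Therefore
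\[
z+g+(a-1)g_\xi=z+ag'\in W_a.
\]
So the fiber of $W_a$ over $a\xi$ contains a translate of the fiber of $W_1$ over $\xi$. Since $\pi:H\to V$ is an affine surjection, integration over $\xi$ gives $|W_a|_E\geq a^{\dim V}|W_1|_E$. This proves \eqref{coset}.
\end{proof}

\subsection{Error Bounds in Banach Spaces}
The two lemmas give a tail bound that involves neither the dimension of $P$ nor the cardinality of $K$.

\begin{theorem}\label{algthm}
Suppose that $\co(K)$ is covered by $N$ balls of radius $\varepsilon>0$. For each $m\geq1$, the output of Algorithm~\ref{RFS} satisfies
\[
\mathbb P\big(\dim_P(u_\delta)\geq m\big)\leq\e(m+1)\,N\Big(\frac{2\varepsilon}{\delta}\Big)^m.
\]
\end{theorem}
\begin{proof}
After the initialization, $u$ is an interior point of $P$. For $f\in X$, define $\hat f\in\R^D$ by $\hat f\cdot(v-u)=\langle f,v\rangle-\langle f,u\rangle$. Then $h(\hat f)\leq2\|f\|$. The symmetric polytope $Q=\{\hat f:f\in\co(K)\}$ is thus covered by $N$ translates of $2\varepsilon L$. We apply the lemmas to $P-u$ and $Q$.

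Put $\tau=2\varepsilon(1+1/m)$. If $\delta<\tau$, the asserted bound exceeds one. Otherwise, scale invariance of $A_m$ and $L\subset L_\delta$ give
\[
\mathbb P(y\in A_m)=\frac{|A_m\cap L|}{|L|}\leq\Big(\frac\tau\delta\Big)^m\frac{|L_\tau|}{|L|}\leq\Big(\frac\tau\delta\Big)^m(m+1)N.
\]
Finally, $(1+1/m)^m\leq\e$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{mainthm}
Let a compact convex set $P$ act on a Banach space $X$, let $K\subset X$ be compact, and let $u\in P$. If $\co(K)$ is covered by $N$ balls of radius $\varepsilon>0$, then for every $m\geq1$ there is $v\in P$ with
\[
\dim_P(v)<m,\qquad\err_K(u,v)\leq11\,N^{\frac1m}\varepsilon.
\]
Moreover, for every $n\geq1$ there is $v\in P$ with
\[
\dim_P(v)<n,\qquad\err_K(u,v)\leq22\,\varepsilon_n(\co(K)).
\]
\end{theorem}
\begin{proof}
Take any $\delta>\delta'>2\varepsilon(\e(m+1)N)^{1/m}$, and let $K_0\subset K$ be a finite $(\delta-\delta')/2$-net. Let $X_0$ be spanned by $K_0$ and the centers of the covering balls. Define $T:P\to X_0'$ by $Tv=\langle\cdot,v\rangle$.

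Apply Theorem~\ref{algthm} to $T(P)$, $Tu$, $K_0$ and $\delta'$. The probability there is less than one. So there is $x\in T(P)$ with $\dim_{T(P)}(x)<m$ and $\err_{K_0}(Tu,x)\leq\delta'$. Lemma~\ref{lift} lifts $x$ to $v\in P$ with $\dim_P(v)<m$. The choice of $K_0$ gives $\err_K(u,v)\leq\delta$.

Both assertions follow from $2(\e(m+1))^{1/m}\leq4\e<11$. For the second, take $m=n$, $N=2^n$ and $\varepsilon$ slightly larger than $\varepsilon_n(\co(K))$. If this entropy number vanishes, then $K\subset\{0\}$ and any extreme point will do.
\end{proof}

The proof allows any constant larger than $4(\e(n+1))^{1/n}$ in place of $22$, and this quantity tends to $4$. No constant below $2$ is possible for any $n$. Indeed, take $X=\ell_\infty^n$, $K=B_X$, $P=B_{X'}$ and $u=0$. Then $\varepsilon_n(\co(K))=1/2$, while $\dim_P(v)<n$ forces $\err_K(0,v)=1$.

\subsection{Examples of Structured Approximation}
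The first consequence is a Shapley--Folkman theorem in which entropy limits the number of summands that must be convexified.

\begin{corollary}\label{SF}
Let $K\subset X$ be compact, and let $S_1,\ldots,S_k\subset X'$ be finite sets with $S=S_1+\cdots+S_k\subset B_{X'}$. For $\ell\in\conv(S)$ and $n\geq1$, there are convex combinations $\ell_i$ of $m_i$ elements of $S_i$ such that
\[
\sum_{i=1}^k(m_i-1)<n,\qquad\sup_{f\in K}\Big|\ell(f)-\sum_{i=1}^k\ell_i(f)\Big|\leq22\,\varepsilon_n(\co(K)).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{mainthm} to the product of the $k$ coefficient simplices.
\end{proof}

For $k=1$, this gives a positive rule with $n$ sensors. For $S_i=\{0,s_i\}$, it rounds all but fewer than $n$ variables of a relaxed design. The next consequence concerns a convex set that is not a polytope.

\begin{corollary}\label{BP}
Let $X$ be the space of symmetric $d\times d$ matrices with the spectral norm, let $K\subset X$ be compact, and let $r\geq1$.

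(1) For $Z\in\mathcal S_d$, there is $Z_r\in\mathcal S_d$ of rank at most $r$ with
\[
\sup_{A\in K}|\tr(AZ)-\tr(AZ_r)|\leq22\,\varepsilon_{n_r}(\co(K)).
\]

(2) If $K$ is convex and $A_0\in X$, there is a subspace $U\subset\R^d$ of dimension at most $r$ whose Galerkin restrictions satisfy
\[
0\leq\min_{A\in K}\lambda_{\max}(A_0+A)-\min_{A\in K}\lambda_{\max}\big((A_0+A)|_U\big)\leq22\,\varepsilon_{n_r-1}(\co(K)).
\]
\end{corollary}
\begin{proof}
Part (1) follows from Theorem~\ref{mainthm} and \eqref{rank}. For (2), the minimax theorem gives $Z\in\mathcal S_d$ such that $\min_{A\in K}\tr((A_0+A)Z)$ equals the first minimum. Apply Theorem~\ref{mainthm} to the section of $\mathcal S_d$ on which $\tr(A_0\,\cdot)=\tr(A_0Z)$. By Lemma~\ref{lift}, the resulting matrix $Z_r$ has rank at most $r$. Take $U$ to be its range, and use $\lambda_{\max}((A_0+A)|_U)\geq\tr((A_0+A)Z_r)$.
\end{proof}

For instance, suppose $K$ is parametrized by a compact $p$-dimensional manifold with smoothness $\alpha$ in the Frobenius norm. By \cite{SiegelXu}, $d_n(K)=O(n^{-\alpha/p})$ and $\varepsilon_n(\co(K))=O(n^{-1/2-\alpha/p})$. The width estimate and the classical Barvinok--Pataki theorem give the error $O(r^{-2\alpha/p})$. Corollary~\ref{BP} gives $O(r^{-1-2\alpha/p})$.

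Theorem~\ref{mainthm} is also effective for finite families with no smoothness.

\begin{corollary}\label{finite}
Let $A_1,\ldots,A_M$ be symmetric matrices and let $Z\in\mathcal S_d$.

(1) If each $A_j$ has spectral norm at most one, then for every $r\geq1$ there is $Z'\in\mathcal S_d$ of rank at most $r$ with
\[
\max_j|\tr(A_j(Z-Z'))|\leq Cr^{-1}\sqrt{\log(2+M/r^2)}.
\]

(2) If each $A_j$ is positive semidefinite and $0<\eta<1$, then there is $Z'\succeq0$ of rank at most $C\eta^{-2}\log(2+\eta^4M)$ with
\[
|\tr(A_j(Z-Z'))|\leq\eta\,\tr(A_jZ),\quad j=1,\ldots,M.
\]
\end{corollary}
\begin{proof}
Put $\omega_k=\sqrt{\log(2+M/k^2)}$. Let $B_1,\ldots,B_M$ be symmetric $k\times k$ matrices of Frobenius norm at most one, where $k\geq2$. Their symmetric convex hull is covered by $2^{k^2}$ Frobenius balls of radius $C\omega_k/k$ \cite{CarlPajor}. By the dual Sudakov inequality \cite{PajorTJ}, the Frobenius unit ball is covered by $C^{k^2}$ spectral balls of radius $k^{-1/2}$. Apply Theorem~\ref{mainthm} with $m=n_{\lfloor k/2\rfloor}\geq k^2/8$. For each $\Sigma\in\mathcal S_k$, we obtain $\Sigma'\in\mathcal S_k$ with
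\begin{equation}\label{halfrank}
{\rm rank}\,\Sigma'\leq k/2,\qquad\max_j|\tr(B_j(\Sigma-\Sigma'))|\leq Ck^{-3/2}\omega_k.
\end{equation}

Let $k$ be the rank of $Z$. In (1), the restrictions of the $A_j$ to the range of $Z$ have Frobenius norm at most $\sqrt k$. Thus \eqref{halfrank} halves the rank at the cost $C\omega_k/k$. Repeat while the rank exceeds $r$, and sum the geometrically bounded errors.

In (2), write $Z=UU^\top/k$ with a $d\times k$ matrix $U$. The positive semidefinite matrix $U^\top A_jU$ has Frobenius norm at most its trace, which is $k\,\tr(A_jZ)$. Apply \eqref{halfrank} to the nonzero ones after normalization, with $\Sigma=I/k$. Replacing $Z$ by $U\Sigma'U^\top$ halves the rank with relative error at most $Ck^{-1/2}\omega_k$. Repetition down to rank $r$ gives relative error at most $\exp(Cr^{-1/2}\omega_r)-1$. This is at most $\eta$ when $r$ is a large enough multiple of $\eta^{-2}\log(2+\eta^4M)$.
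\end{proof}

Part (2) improves the rank $O(\eta^{-2}\log M)$ obtained by Gaussian sampling \cite{SoYeZhang}. Taking $Z=I/d$ and the matrices $(x_i-x_j)(x_i-x_j)^\top$, it embeds $N$ Euclidean points with distortion $1+O(\eta)$ in dimension $O(\eta^{-2}\log(2+\eta^2N))$ for $\eta\leq1/2$. This bound was conjectured by Larsen and Nelson \cite{LarsenNelson}. To our knowledge it was recently proved by Jain \cite{Jain}, and we claim no priority for it.

\section{Approximation of a Target Function}\label{secTarget}
We now approximate elements of $X$ in norm. The family of tests is $B_{X'}$, while the available entropy is that of $\co(K)$. To pass between them, we restrict attention to a small ball around the target. This does not change face dimensions in the interior of the ball.

\subsection{Error Bounds on Convex Subsets}
The following lemma is a duality estimate for a set whose diameter is comparable to the covering radius. It is in the spirit of \cite{BPST}, and its proof uses the multiplicative weights compression of \cite{HardtRothblum}.

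\begin{lemma}\label{dualcover}
Let $W\subset150\varepsilon B_X$ be convex and symmetric, with an $\varepsilon$-net $x_1,\ldots,x_M\in W$, where $M\leq2^n$. There is an integer $\kappa\geq1$ and a set $\mathcal G\subset B_{X'}$ of at most $2^{\kappa n}$ elements such that each $F\in B_{X'}$ satisfies $\sup_W|F-G|\leq6\varepsilon$ for some $G\in\mathcal G$. One can take $\kappa\leq Cn$. If $X$ is uniformly smooth, one can take $\kappa$ depending only on $X$.
\end{lemma}
\begin{proof}
By scaling, let $\varepsilon=1$, and put $R=150$. Suppose a function $\Theta$ on $X$ has directional derivatives $\Theta'(v)\in B_{X'}$ and satisfies
\begin{equation}\label{Theta}
\Theta(kx)\geq k(\|x\|-2),\qquad\Theta(v+x)\leq\Theta(v)+\Theta'(v)(x)+1
\end{equation}
for $x\in W$, $v\in X$ and $k\geq0$. Given $F\in B_{X'}$, start from $v_0=0$. Whenever a net point satisfies $F(x_j)-\Theta'(v_k)(x_j)>4$, set $v_{k+1}=v_k+x_j$. Since $v_k\in kW$, we have
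\[
\|v_k\|-2k\leq\Theta(v_k)\leq\Theta(0)+F(v_k)-3k.
\]
The process therefore stops with $k\leq\Theta(0)$. At that point, $G=\Theta'(v_k)$ satisfies $F-G\leq6$ on $W$, and by symmetry $|F-G|\leq6$ there. There are at most $(M+1)^{\Theta(0)}\leq4^{n\Theta(0)}$ possible values of $v_k$.

In a general space, choose $F_j\in B_{X'}$ with $F_j(x_j)=\|x_j\|$, and put
\[
\Theta(v)=b\log\sum_{j=1}^M\e^{F_j(v)/b},\qquad b=R^2/2.
\]
The first inequality in \eqref{Theta} follows from $\max_jF_j(x)\geq\|x\|-2$ on $W$. The second is Hoeffding's lemma, since $|F_j(x)|\leq R$. Here $\Theta(0)\leq bn$.

If $X$ is uniformly smooth, so is $\R\oplus_2X$. Let $\rho$ be the modulus of smoothness of this sum, and put $\Theta(v)=(b^2+\|v\|^2)^{1/2}$ for a new constant $b$. The first inequality is clear. Convexity and the definition of $\rho$ give
\[
\Theta(v+x)-\Theta(v)-\Theta'(v)(x)\leq2\Theta(v)\,\rho\big(R/\Theta(v)\big).
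\]
Since $\rho(t)=o(t)$ and $\Theta\geq b$, the right side is at most one if $b=\Theta(0)$ is large enough, depending only on $X$.
\end{proof}

\begin{theorem}\label{targetthm}
Let $K$ be a compact subset of a Banach space $X$, and let $P\subset\co(K)$ be closed and convex. For $f\in P$ and $n\geq1$, there is $f_n\in P$ with $\dim_P(f_n)<n$ and
\[
\|f-f_n\|\leq E_n:=C\sum_{j=0}^{\lfloor\log_2n\rfloor}\varepsilon_{2^jn}(\co(K)).
\]
If $X$ is uniformly smooth, one can instead take $E_n=C(X)\,\varepsilon_n(\co(K))$.
\end{theorem}
\begin{proof}
Write $\varepsilon_k=\varepsilon_k(\co(K))$. We may assume $\co(K)\neq\{0\}$, so that these numbers are positive. Since $P-P\subset2\co(K)$, every subset of $P-P$ contains a $5\varepsilon_k$-net of at most $2^k$ points.

We first reach a face of dimension less than $\kappa n$. Put $\varepsilon=5\varepsilon_n$ and
\[
W=(P-P)\cap150\varepsilon B_X,\qquad P'=P\cap(f+150\varepsilon B_X).
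\]
The functions $F(\cdot-f)$ with $F\in B_{X'}$ form a compact symmetric convex subset of $\mathcal A(P')$. By Lemma~\ref{dualcover}, it is covered by $2^{\kappa n}$ balls of radius $6\varepsilon$. Theorem~\ref{mainthm} gives $g\in P'$ with
\[
\dim_{P'}(g)<\kappa n,\qquad\|f-g\|\leq132\varepsilon.
\]
The ball constraint is inactive at $g$, and hence $\dim_P(g)=\dim_{P'}(g)$.

Next we halve the face dimension. Suppose $g\in P$ has $1\leq D=\dim_P(g)<\infty$. Let $V=V_P(g)$ and $G=(g+V)\cap P$, and consider the symmetric convex bodies $S=G-G$ and $B=B_X\cap V$ in $V$. Write $N(A_1,A_2)$ for the least number of translates of $A_2$ that cover $A_1$. The K\"onig--Milman theorem \cite{KonigMilman} states that
\[
N(A_2^\circ,A_1^\circ)\leq C_0^D\,N(A_1,A_2)
\]
for symmetric convex bodies in dimension $D$. As $N(S,5\varepsilon_DB)\leq2^D$, we get $N(B^\circ,5\varepsilon_DS^\circ)\leq(2C_0)^D$. So the functions $F(\cdot-g)$ with $F\in B_{X'}$ are covered in $\mathcal A(G)$ by $(2C_0)^D$ balls of radius $5\varepsilon_D$. Theorem~\ref{mainthm} with $m=\lfloor D/2\rfloor+1$ gives $g'\in G$ with
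\[
\dim_P(g')\leq D/2,\qquad\|g-g'\|\leq C\varepsilon_D.
\]

Repeat this step until the face dimension is less than $n$. Each interval $[2^jn,2^{j+1}n)$ contains at most one of the successive dimensions. The total error is thus at most $C\sum_{0\leq j\leq\log_2\kappa}\varepsilon_{2^jn}$. The two bounds for $\kappa$ and the monotonicity of $\varepsilon_k$ give the two assertions.
\end{proof}

In particular, $\varepsilon_n(\co(K))=O(n^{-\alpha})$ with $\alpha>0$ implies $E_n=O(n^{-\alpha})$ in every Banach space.

\subsection{Bilinear Dictionaries}
For $P=\co(K)$, Theorem~\ref{targetthm} gives an $n$-term approximant with error $E_n$ and coefficients of $\ell_1$ norm at most one. Dictionaries of separated products admit a much stronger bound.

\begin{corollary}\label{bilinear}
Let $H_1,H_2$ be Hilbert spaces and let $\mathcal B:H_1\times H_2\to X$ be bilinear. Suppose the closure $K$ of $\{\mathcal B(a,b):\|a\|,\|b\|\leq1\}$ is compact. For $f\in\co(K)$ and $r\geq1$, there are $a_i\in H_1$ and $b_i\in H_2$ with
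\[
\sum_{i=1}^r\|a_i\|\|b_i\|\leq1,\qquad\Big\|f-\sum_{i=1}^r\mathcal B(a_i,b_i)\Big\|\leq2E_{r(r+3)/2}.
\]
In particular, $\varepsilon_n(\co(K))=O(n^{-\alpha})$ implies the rate $O(r^{-2\alpha})$.
\end{corollary}
\begin{proof}
We may assume $\mathcal B\neq0$. Approximate $f$ within $E_{n_r}$ by a finite convex combination $f_0$ of elements $\mathcal B(a,b)$ with $\|a\|,\|b\|\leq1$. Restrict $H_1,H_2$ to the spans of the vectors that occur, and identify $H_1\oplus H_2$ with $\R^d$.

The formula $T(ww^\top)=2\mathcal B(a,b)$ for $w=(a,b)$ defines a linear map on symmetric matrices. Since $2\|a\|\|b\|\leq\|w\|^2$, the set $P=T(\mathcal S_d)$ lies in $\co(K)$. It is symmetric and contains $\mathcal B(a,b)$ for all unit vectors $a,b$, so it contains $f_0$. Theorem~\ref{targetthm}, Lemma~\ref{lift} and \eqref{rank} give $Z\in\mathcal S_d$ of rank at most $r$ with $\|f_0-TZ\|\leq E_{n_r}$. The spectral decomposition of $Z$ gives the required sum.
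\end{proof}

The quadratic order of the index is optimal. Let $X$ be the $2r\times2r$ matrices with the nuclear norm, and let $\mathcal B(a,b)=ab^\top$. The matrix $I/(2r)$ is at distance $1/2$ from the matrices of rank at most $r$. On the other hand, $\co(K)=B_X$ has $\varepsilon_n(\co(K))\leq C2^{-n/(4r^2)}$, so $E_n$ tends to zero as $n/r^2\to\infty$.

\subsection{Comparison with Greedy Algorithms}
By a \emph{greedy rule} we mean any map that chooses a functional $F_k\in X'$ from $f$ and the previously selected elements $g_1,\ldots,g_{k-1}$. In a run of the rule, $g_k$ is a maximizer of $|F_k|$ on $K$, and the approximant is taken from $X_n={\rm span}\{g_1,\ldots,g_n\}$. The CGA is the rule that chooses a peak functional of the residual. The next theorem shows that no such rule achieves \eqref{second} in all uniformly smooth spaces. Its proof is a resisting oracle argument in the tradition of \cite{NY}.

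\begin{theorem}\label{lower}
For $1<s<2$, there is a Banach space $X$ with $\rho_X(t)\leq t^s/s$ and $\delta_{X,n}\leq Cn^{\frac1s-\frac12}$ that has the following property. For every greedy rule and every $n\geq1$, there are a finite $K\subset X$, a target $f\in K$ and a run of the rule with
\[
{\rm dist}(f,X_n)\geq c\,n^{\frac2s-1}\varepsilon_n(\co(K)).
\]
Thus the factor $n^{\frac1s-\frac12}\delta_{X,n}$ in \eqref{LiCGA} is of optimal order in this space.
\end{theorem}
\begin{proof}
Put $\theta=2-2/s$. Let $\mathcal T$ be the tree of finite sequences of real numbers, ordered by extension. For a complex function $x$ on $\mathcal T$, put $S_w(x)=\sum_{w'\preceq w}x(w')$. Let $Y_0$ be the Banach space with norm $\|x\|_0=\sup_w|S_w(x)|$. Both $Y_0$ and $\ell_2(\mathcal T)$ embed in $\ell_\infty(\mathcal T)$. Let $X$ be the closed real span of the unit vectors $e_w$ in the complex interpolation space $[Y_0,\ell_2(\mathcal T)]_\theta$. By interpolation \cite{BerghLofstrom}, for finitely supported $x$ and a node $w$ of length $k$,
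\begin{equation}\label{interp}
\|x\|\leq\|x\|_0^{1-\theta}\|x\|_2^\theta,\qquad\|S_w\|_{X'}\leq(k+1)^{\theta/2}.
\end{equation}

The map $(x,y)\mapsto(x+y,x-y)$ has norm at most $2$ on $\ell_1^2(Y_0)$ and norm $\sqrt2$ on $\ell_2^2(\ell_2(\mathcal T))$. Its norm on $\ell_s^2(X)$ is therefore at most $2^{1/s}$, which gives $\rho_X(t)\leq(1+t^s)^{1/s}-1\leq t^s/s$.

Let $U$ be a real matrix of rank at most $n$ and spectral norm at most one. Its norm on $\ell_2(Y_0)$ is at most its Frobenius norm, hence at most $\sqrt n$. Its norm on $\ell_2(X)$ is then at most $n^{(1-\theta)/2}=n^{1/s-1/2}$. By Kwapie\'n's factorization criterion, $\delta_{X,n}$ is at most an absolute multiple of the supremum of these norms; see \cite[Section 27]{TJ}.

For distinct children $w_1',\ldots,w_k'$ of one node, \eqref{interp} gives $\|\sum_i\pm e_{w_i'}\|\leq k^{\theta/2}$. A bounded functional is therefore nonzero on only countably many children of each node. Let $w_0$ be the root and $f=e_{w_0}$. Once the rule has chosen $F_k$, take a child $w_k$ of $w_{k-1}$ with
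\[
F_1(e_{w_k})=\cdots=F_k(e_{w_k})=0.
\]
Put $a_k=f-e_{w_k}$, and let $g_k$ maximize $|F_k|$ on $\{a_1,\ldots,a_k\}$. After $n$ steps, set $K=\{f,a_1,\ldots,a_n\}$. Since $F_k(a_j)=F_k(f)$ for $j\geq k$, each $g_k$ maximizes $|F_k|$ on all of $K$. The functional $S_{w_n}$ vanishes on every $a_k$ and equals one at $f$. Hence
\begin{equation}\label{lowerdist}
{\rm dist}(f,X_n)\geq(n+1)^{-\theta/2}.
\end{equation}

Finally, each $x\in\co(K)$ is supported on $w_0,\ldots,w_n$ and has $\ell_1$ norm at most two. Put $\eta=32/n$. For $\omega\in[0,1)$, define $x'$ on these nodes by
\[
S_{w_k}(x')=\eta\lfloor S_{w_k}(x)/\eta+\omega\rfloor,\quad0\leq k\leq n.
\]
The mean of $\|x'\|_1$ over $\omega$ equals $\|x\|_1$. So for some $\omega$, the integer vector $x'/\eta$ has $\ell_1$ norm at most $j=\lfloor n/16\rfloor$. The number of such vectors is at most $\binom{2n+2+j}{j}\leq(35\e)^{n/16}\leq2^n$. Also, $\|x-x'\|_0\leq\eta$ and $\|x-x'\|_2\leq2\eta\sqrt{n+1}$. By \eqref{interp},
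\[
\varepsilon_n(\co(K))\leq64\,n^{-1}(n+1)^{\theta/2}.
\]
Together with \eqref{lowerdist} and $1-\theta=2/s-1$, this proves the theorem.
\end{proof}

\section{Concluding Remarks}
Theorem~\ref{mainthm} shows that a symmetric convex family covered by $2^n$ balls behaves, at the scale of those balls, like $n$ linear constraints on any compact convex set. The geometry of the set enters only through the meaning of a low-dimensional face and the distribution of the random objective.

Two questions remain open. We do not know whether the sum in Theorem~\ref{targetthm} can be replaced by its first term for every convex set in every Banach space. Also, Theorem~\ref{lower} does not decide whether greedy rules must suffer a polynomial loss in some space with smoothness of power type $s=2$.

\end{document}
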